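# Choosing the Coarse Set for Schur Complement Preconditioning: a Polynomial-Time Method and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A symmetric system can be preconditioned by eliminating a few unknowns and scaling the Schur complement diagonally. We study how these unknowns should be chosen. Suppose that some choice of at most $k$ unknowns and some scaling give condition number at most $\kappa$. For every rational positive definite matrix and every $\rho\ge2$ we find, in deterministic polynomial time, at most $\rho k$ unknowns and a scaling with condition number $O(\kappa+\kappa^2/\rho)$. With $(1+\eta)k$ unknowns, $0<\eta\le1$, we obtain $O(\kappa^2/\eta^2)$. The constants are absolute, and nothing is assumed about the eigenvectors. Unless P = NP, the first bound is best possible up to an absolute constant whenever $\kappa$ is an even integer and $2\le\rho\le\kappa/48$. Under the same hypothesis, no polynomial-time method has a dimension-independent guarantee if extra unknowns are forbidden or if indefinite matrices are admitted.

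**Key words:** Schur complement, preconditioning, coarse space selection, diagonal scaling, approximation algorithms, state estimation.

**MSC:** 15A12, 65F08, 65F35, 68Q17, 68W25

## 1 Introduction

A single step of block elimination can remove the ill-conditioning of a large matrix. Blank [3] used this for wavelet discretizations of state estimation problems. A small set $\Lambda_0$ of unknowns is treated by a direct solver, and the cg-method is applied to the diagonally scaled Schur complement. In her experiments the condition number falls by many orders of magnitude.

The analysis in [3] assumes that the relevant eigenvectors are supported in $\Lambda_0$. The experiments show that approximating these eigenvectors is not a reliable way to choose $\Lambda_0$, and that the scaling matters greatly. The paper asks how a good coarse set can be found and leaves a general rule open.

In this paper we determine what a polynomial-time rule can guarantee for the condition number. Let $\kappa$ be the best value attainable with $k$ coarse indices and an arbitrary diagonal scaling. For positive definite matrices we construct a set of at most $\rho k$ indices, $\rho\ge2$, and a scaling with condition number
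$$O(\kappa+\kappa^2/\rho).$$
Neither the dimension nor the condition number of the original matrix enters this bound. Twice the number of indices gives $O(\kappa^2)$, and $O(\kappa k)$ indices give $O(\kappa)$. We then show that, unless P = NP, the whole curve between these cases is optimal up to a constant factor. The same hypothesis rules out dimension-independent guarantees for $\rho=1$, and also for indefinite matrices, which the elimination theorem of [3] includes.

Since the inverse of a Schur complement is a principal submatrix of the inverse, the problem is equivalent to finding a large, well-conditioned principal submatrix. In this form it occurs in algebraic multigrid, where compatible relaxation judges a coarse grid by the block of the remaining variables [5, 8]. MacLachlan and Saad [15] use diagonal dominance as the criterion, prove NP-completeness, and propose a greedy method. Hardness of column selection by condition number, with small constant gaps and a prescribed number of columns, is shown in [6, 11]. Restricted invertibility [4, 16] yields well-conditioned submatrices whose size is governed by the stable rank, but does not compare with the best deletion of $k$ indices. For scaling without elimination, see [9, 12].

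The closest work in technique is that of Kolla, Makarychev, Saberi, and Teng [13]. They add $O(k)$ weighted edges to a graph to raise its algebraic connectivity, by rounding a semidefinite program with the barrier method of Batson, Spielman, and Srivastava [2]. We follow this plan of relaxing and rounding, and our rounding step is an adaptation of the lower barrier of [2]. To our knowledge, the new ingredients are the pair of relaxations, which controls both ends of the spectrum under an unknown scaling, and the lower bounds.

The paper is organized as follows. Section 2 formulates the problem and relates it to state estimation. Section 3 derives the algorithm and its guarantee. Section 4 contains the three hardness results, and section 5 draws conclusions.

## 2 Problem Formulation

### 2.1 The Coarse Set Problem

We write $\preceq$ for the semidefinite order and $|\cdot|$ for the Euclidean norm. The coordinate vectors are $\delta_i$. For a set $T$ we denote its indicator vector by $\mathbf 1_T$ and put $I_T=\operatorname{diag}(\mathbf 1_T)$.

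Let $X$ be a nonsingular symmetric $n\times n$ matrix and let $G=X^{-1}$. Split the indices into a coarse set $\Lambda_0$ and a nonempty complement $J$. The coarse block $X_{0,0}$ is nonsingular if and only if $G_{J,J}$ is. In that case
$$\mathcal S:=X_{J,J}-X_{J,0}X_{0,0}^{-1}X_{0,J}=(G_{J,J})^{-1}. \tag{1}$$

For a symmetric matrix $H$ define the optimally scaled spectral condition number
$$\operatorname{cond}^*(H):=\inf\{\operatorname{cond}(BHB): B \text{ positive diagonal}\},$$
with the value $\infty$ if $H$ is singular. It is invariant under inversion. Our benchmark is
$$\kappa_k(X):=\min_{\#\Lambda_0\le k}\operatorname{cond}^*(\mathcal S)=\min_{\#\Lambda_0\le k}\operatorname{cond}^*(G_{J,J}),\qquad 1\le k<n. \tag{2}$$
A set for which $\mathcal S$ does not exist is assigned the value $\infty$.

For positive definite $H$ we have
$$\operatorname{cond}^*(H)\le\kappa\quad\Longleftrightarrow\quad H\preceq D\preceq\kappa H\ \text{ for some diagonal } D. \tag{3}$$
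The infimum is attained here, because $H_{ii}\le D_{ii}\le\kappa H_{ii}$ confines $D$ to a compact set.

In all complexity statements the input is rational, and time is measured in terms of its binary length.

### 2.2 The Application in State Estimation

For the model $\dot x=Ax+u+w$ with output $Cx$, least squares estimation with free initial data and regularization parameter $\varepsilon>0$ leads to the bilinear form
$$\varepsilon\langle\dot x-Ax,\dot\xi-A\xi\rangle+\langle Cx,C\xi\rangle \tag{4}$$
on $H^1(0,1)^{n_x}$; see [3]. If $(A,C)$ is observable, every Galerkin matrix $X$ of (4) is positive definite. Indeed, a function of zero energy solves $\dot x=Ax$, $Cx=0$, and therefore vanishes.

The measurements and controls enter only the right-hand side. Hence $\Lambda_0$ and the scaling can be computed offline and reused on every estimation horizon of the same length. The results below use no further property of (4).

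## 3 The Choice of the Coarse Set

Throughout this section $X$ is positive definite and $\kappa=\kappa_k(X)$. We put
$$\lambda=1/\operatorname{tr}G,\qquad \omega=1/\operatorname{tr}X,\qquad \xi=\lambda\omega\le1 .$$
Thus $\lambda I\preceq X$, $\omega I\preceq G$, and $\xi X\preceq\lambda I$.

### 3.1 Two Semidefinite Programs

Fix a trial value $\gamma$. First we look for a diagonal matrix $E$ and a symmetric matrix $R$ with
$$\tfrac{\lambda}{4}I\preceq E\preceq X,\qquad 0\preceq R\preceq X,\qquad R\preceq\gamma E,\qquad \operatorname{tr}(GR)\ge n-k. \tag{5}$$
The matrix $R$ stands for the Schur complement extended by zeros. Then, keeping $E$ fixed, we look for diagonal matrices $W$ and $Z$ with
$$Z\succeq0,\qquad \operatorname{tr}(EZ)\le k,\qquad G\preceq W\preceq\gamma(G+Z). \tag{6}$$
Here $Z$ is a fractional coarse set, $E$ gives the price of each index, and $W$ will provide the scaling. Both systems are convex. The essential point is that (6) is solvable for every $E$ delivered by (5), even if this $E$ is unrelated to an optimal coarse set.

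**Lemma 3.1** *Let $\gamma\ge8\kappa$. Then (5) is solvable, and (6) is solvable for every diagonal $E$ with $\frac\lambda4I\preceq E\preceq X$. The solutions can be chosen such that every matrix inequality holds with margin $\mu I$ and every trace inequality with margin $\mu$, where $\mu=\xi\min\{1,\lambda,\omega\}/(16n)$.*

**Proof:** Let $\Lambda_0$ be optimal in (2). By (3) there is a diagonal $D$ with $G_{J,J}\preceq D\preceq\kappa G_{J,J}$. Extend $D$, $D^{-1}$, and $\mathcal S$ by zeros to $n\times n$ matrices $D_*$, $E_*$, and $R_*$.

The minimum of $x^TXx$ over the coarse components of $x$ equals $x^TR_*x$. Together with (1) this gives
$$E_*\preceq R_*\preceq X,\qquad R_*\preceq\kappa E_*,\qquad \operatorname{tr}(GR_*)=n-\#\Lambda_0 .$$
With $\zeta=\xi/(2n)$ set
$$E=\tfrac13(E_*+\lambda I),\qquad R=(1-\zeta)\big((1-\xi)R_*+\xi X\big).$$
Then $\frac\lambda3I\preceq E\preceq\frac23X$ and $\frac\xi2X\preceq R\preceq(1-\zeta)X$. Moreover,
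$$R\preceq\kappa E_*+\lambda I\preceq3\kappa E,\qquad \operatorname{tr}(GR)\ge n-(1-\xi)k-\zeta n\ge n-k+\xi/2 .$$
This proves the assertion on (5).

Now let $E$ be any diagonal matrix with $\frac\lambda4I\preceq E\preceq X$. Put
$$Z_*=E^{-1}I_{\Lambda_0},\qquad W_*=2(D_*+Z_*).$$
Then $\operatorname{tr}(EZ_*)\le k$. Decompose a vector as $x=x_0+x_J$, with the two parts supported in $\Lambda_0$ and $J$. Since $G\preceq E^{-1}$, we have $x_0^TGx_0\le x^TZ_*x$. Consequently,
$$x^TGx\le2x_J^TGx_J+2x_0^TGx_0\le x^TW_*x,$$
$$x^TD_*x\le\kappa\,x_J^TGx_J\le2\kappa\,(x^TGx+x^TZ_*x).$$
Hence $G\preceq W_*\preceq6\kappa(G+Z_*)$.

To obtain the margins, take $Z=\frac78Z_*+\frac\omega{16}I$ and $W=W_*+\frac\omega{16}I$. Then $\operatorname{tr}(EZ)\le\frac78k+\frac1{16}\le k-\frac1{16}$. Also $W_*\preceq7\kappa(G+Z)$, so that
$$\gamma(G+Z)-W\succeq G-\tfrac\omega{16}I\succeq\tfrac\omega{16}I .$$
The remaining two inequalities have margin $\frac{\omega}{16}I$ by construction. q.e.d.

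The next lemma shows that a small multiple of $Z$ has effective rank about $k$ relative to $G$, although $Z$ may have full support.

**Lemma 3.2** *If $(E,R)$ solves (5) and $(W,Z)$ solves (6), then for all $\tau>0$*
$$\operatorname{tr}\big(Z(G+\tau Z)^{-1}\big)<k\,(1/\tau+\gamma). \tag{7}$$

**Proof:** Put $Y=\tau X^{1/2}ZX^{1/2}$, $T=Y(I+Y)^{-1}$, and $Q=G^{1/2}RG^{1/2}$. The left side of (7) equals $\operatorname{tr}(T)/\tau$. We have $0\preceq T\preceq Y$ and $\|T\|<1$. By (5), $0\preceq Q\preceq I$ and $\operatorname{tr}(I-Q)\le k$. Therefore
$$\operatorname{tr}T=\operatorname{tr}\big((I-Q)T\big)+\operatorname{tr}(QT)<k+\operatorname{tr}(QY).$$
Finally, $\operatorname{tr}(QY)=\tau\operatorname{tr}(RZ)\le\tau\gamma\operatorname{tr}(EZ)\le\tau\gamma k$. q.e.d.

### 3.2 Elimination of Indices

By (6) it remains to find a large set $J$ on which $Z$ is bounded by a moderate multiple of $G$. Whenever $(G-tZ)_{J,J}$ is positive definite, define
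$$\Phi(J,t):=\operatorname{tr}\Big(Z_{J,J}\big((G-tZ)_{J,J}\big)^{-1}\Big).$$
The following is the lower barrier argument of [2], with the deletion of an index in place of a rank-one update.

**Lemma 3.3** *Let $(G-tZ)_{J,J}$ be positive definite, and let $h>0$ satisfy $h\Phi(J,t)<1$. Then $(G-(t+h)Z)_{J,J}$ is positive definite. Denote its inverse by $Y$. If $\#J\ge2$ and $i\in J$ maximizes $(YZ_{J,J}Y)_{ii}/Y_{ii}$, then*
$$\Phi(J\setminus\{i\},t+h)\le\Phi(J,t).$$

**Proof:** We restrict all matrices to $J$ and write $\Phi=\Phi(J,t)$. The case $Z=0$ is trivial, so assume $\Phi>0$.

Let $a_j\ge0$ be the eigenvalues of $(G-tZ)^{-1}Z$. Their sum is $\Phi$. Hence $ha_j<1$, which proves positive definiteness. The eigenvalues of $YZ$ are $b_j=a_j/(1-ha_j)$, and they satisfy $b_j=a_j+ha_jb_j$. With $P=\sum_ja_jb_j$ we get
$$\Phi(J,t+h)=\sum_jb_j=\Phi+hP .$$
The Cauchy–Schwarz inequality gives $P^2\le\Phi\sum_ja_jb_j^2$. Using $h\Phi<1$, we obtain
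$$\sum_jb_j^2=P+h\sum_ja_jb_j^2\ \ge\ P+\frac{hP^2}{\Phi}\ \ge\ hP(\Phi+hP)=hP\sum_jb_j. \tag{8}$$

After deletion of $i$, the new inverse extended by zeros is $Y-Y\delta_i\delta_i^TY/Y_{ii}$. Thus the deletion lowers the potential by $(YZY)_{ii}/Y_{ii}$. Since $Z$ is diagonal,
$$\sum_iZ_{ii}(YZY)_{ii}=\sum_jb_j^2,\qquad \sum_iZ_{ii}Y_{ii}=\sum_jb_j .$$
By (8), the largest decrease is at least $hP$. q.e.d.

### 3.3 The Algorithm

The input consists of $X$ and integers $1\le k\le m<n$. The value of $\kappa$ is not needed.

*for $\gamma=8,16,32,\dots$, until both searches succeed:*

- *search for a solution $(E,R)$ of (5)*
- *if one is found, search for a solution $(W,Z)$ of (6)*

*set $J=\{1,\dots,n\}$ and*
$$\tau=\frac{m+1-k}{\gamma\,(m+1+k)},\qquad h=\frac{m+1-k}{2\gamma k\,(m+1)}$$

*for $j=1,\dots,m$:*

- *compute $Y=\big((G-(jh-\tau)Z)_{J,J}\big)^{-1}$*
- *remove from $J$ an index that maximizes $(YZ_{J,J}Y)_{ii}/Y_{ii}$*

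*return the set $\Lambda_0$ of removed indices and the diagonal matrix $W_{J,J}$*

**Theorem 3.1** *Let $X$ be rational, symmetric, and positive definite, let $1\le k\le m<n$, and put $\kappa=\kappa_k(X)$. The algorithm can be carried out in deterministic polynomial time. It returns a set with $\#\Lambda_0=m$ such that, with $B=W_{J,J}^{1/2}$,*
$$\operatorname{cond}(B\mathcal SB)\le16\kappa+512\,\kappa^2\,\frac{k\,(m+1+k)}{(m+1-k)^2}. \tag{9}$$

**Proof:** We use the ellipsoid method in the following form [10, Chapter 3]. Suppose a closed convex set has a polynomial-time exact separation oracle and lies in a given ball. Given a rational $\epsilon>0$, the method either finds a rational point of the set or establishes that the set contains no ball of radius $\epsilon$. The time is polynomial in the dimension and in the binary length of the data.

The solution sets of (5) and (6) are bounded, since $0\preceq E\preceq X$, $0\preceq R\preceq X$, $0\le Z_{ii}\le4k/\lambda$, and $0\le W_{ii}\le\gamma(G_{ii}+Z_{ii})$. Symmetric Gaussian elimination either confirms a rational matrix inequality or produces a violating vector, which gives exact separation. For $\gamma\ge8\kappa$, Lemma 3.1 shows that each set contains a ball whose radius is known in advance and has polynomial binary length.

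Hence the first loop stops with $\gamma\le16\kappa$. Since $\kappa\le\operatorname{cond}(X)$, it has polynomially many passes. The second loop inverts $m$ rational matrices of polynomial binary length.

The parameters satisfy $1/h=k(1/\tau+\gamma)$. Lemma 3.2 therefore gives $h\Phi(\{1,\dots,n\},-\tau)<1$. By Lemma 3.3 and induction, after the $j$th deletion the matrix $(G-(jh-\tau)Z)_{J,J}$ is positive definite and $h\Phi(J,jh-\tau)<1$. Applying the first assertion of that lemma once more to the final set, we find
$$G_{J,J}\succeq t\,Z_{J,J},\qquad t=(m+1)h-\tau=\frac{(m+1-k)^2}{2\gamma k\,(m+1+k)}>0 .$$
Restricting (6) to $J$ now yields
$$G_{J,J}\preceq W_{J,J}\preceq\gamma\,(1+1/t)\,G_{J,J}.$$
By (1), $\operatorname{cond}(B\mathcal SB)\le\gamma(1+1/t)$. Since $\gamma\le16\kappa$, this proves (9). q.e.d.

**Corollary 3.1** *Let $X$, $k$, and $\kappa$ be as in Theorem 3.1. In polynomial time one obtains*

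- *condition number at most $16\kappa+3072\,\kappa^2/\rho$ with at most $\rho k$ indices, for $\rho\ge2$;*
- *condition number at most $16\kappa+1536\,\kappa^2/\eta^2$ with at most $(1+\eta)k$ indices, for $0<\eta\le1$;*
- *condition number at most $16\kappa+512\,k(2k+1)\kappa^2$ with $k$ indices.*

**Proof:** For $\rho>1$ take $m=\lfloor\rho k\rfloor$. If $m\ge n$, eliminating $n-1$ indices gives condition number 1. Otherwise $(m+1)/k>\rho$, and the fraction in (9) is at most $(\rho+1)/(\rho-1)^2$. This is at most $6/\rho$ for $\rho\ge2$, and at most $3/\eta^2$ for $\rho=1+\eta$. The last case is $m=k$. q.e.d.

### 3.4 Nested Iteration and Principal Submatrices

The multiscale approach of [3] needs one coarse set for a whole hierarchy of adaptively refined problems. For Galerkin matrices this requires no extra work.

**Corollary 3.2** *Let $\Lambda_0$ and $B$ be as in Theorem 3.1, and let $\Lambda$ be any index set strictly containing $\Lambda_0$. Then (9) also holds for the Schur complement of $X_{0,0}$ in $X_{\Lambda,\Lambda}$, scaled by the corresponding part of $B$.*

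**Proof:** This scaled Schur complement is a principal submatrix of the positive definite matrix $B\mathcal SB$. q.e.d.

Thus one computation on the finest admissible space bounds the cg convergence rate on every refinement of $\Lambda_0$ within that space. This applies to exact Galerkin matrices of (4). The scheme in [3] also truncates the Lagrange multipliers, so its matrices on different levels are not exactly nested.

By (2), applying the algorithm to $H^{-1}$ selects a well-conditioned principal submatrix of a positive definite matrix $H$. The guarantee is (9), where $\kappa$ is now the best scaled condition number after deleting at most $k$ indices of $H$. This covers the choice of the fine block in a multigrid splitting, and the removal of few columns from a matrix of full column rank.

## 4 Limits of Polynomial-Time Selection

### 4.1 Two Tools

The constructions replace each vertex of a hypergraph by many indices and couple them through the following matrix. It comes from the standard construction of four-wise independent signs; see, for example, [1].

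**Lemma 4.1** *Given $N\ge1$, one can construct in time polynomial in $N$ a rational $M\times N$ matrix $U$, where $N^4\le M\le16N^4$, with entries $\pm M^{-1/2}$ and orthonormal columns $u_1,\dots,u_N$. For every set $T$ of $\alpha M$ rows,*
$$u_j^TI_Tu_j=\alpha,\qquad \|U^TI_TU\|\le\sqrt{3\alpha},\qquad \sum_{j\ne j'}(u_j^TI_Tu_{j'})^2\le2. \tag{10}$$

**Proof:** Take a field with $2^d$ elements, $d\ge1$ and $N\le2^d\le2N$, and fix $N$ distinct points in it. Index the rows by the $M=2^{4d}$ polynomials of degree at most three. Let $\sigma_j=\pm1$ according to the first bit of the value at the $j$th point. For a uniformly chosen row, any four of the $\sigma_j$ are independent uniform signs. Put $u_j=M^{-1/2}\sigma_j$.

Orthonormality and the first formula are immediate. Four-wise independence gives $\mathbb E(\sum_ja_j\sigma_j)^4\le3|a|^4$. By the Cauchy–Schwarz inequality,
$$a^TU^TI_TUa=\mathbb E\Big[\mathbf 1_T\Big(\sum_ja_j\sigma_j\Big)^2\Big]\le\sqrt{3\alpha}\,|a|^2 .$$
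The products $\sigma_j\sigma_{j'}$, $j<j'$, are orthonormal. Bessel's inequality for $\mathbf 1_T$ gives the last formula. q.e.d.

We also need lower bounds that hold for every scaling. The idea of comparing vectors that differ only in signs goes back to [9].

**Lemma 4.2** *(a) If $H$ is positive definite and $y,y'\neq0$ satisfy $|y_i|=|y_i'|$ for all $i$, then $\operatorname{cond}^*(H)\ge y'^THy'/y^THy$.*

*(b) If $H$ is symmetric and nonsingular, then $\operatorname{cond}^*(H)\ge\min_i|H_{ii}|/\sigma_{\min}(H)$.*

**Proof:** Part (a) follows from (3), because $y^TDy=y'^TDy'$. For (b), let $b$ be the largest entry of $B$. Then $\|BHB\|\ge b^2\min_i|H_{ii}|$ and $\sigma_{\min}(BHB)\le b^2\sigma_{\min}(H)$. q.e.d.

### 4.2 Optimality for Positive Definite Matrices

A vertex cover of a hypergraph $(V,\mathcal E)$ is a set of vertices that meets every edge. We use the following result of Dinur, Guruswami, Khot, and Regev [7]. It is the gap established by their reduction, with the vertex weights removed by replicating vertices.

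*For every fixed $r\ge3$ and sufficiently small fixed $\epsilon>0$, it is NP-hard to distinguish $r$-uniform hypergraphs with a vertex cover of size at most $(\frac1{r-1}+\epsilon)\#V$ from those in which every vertex cover has size at least $(1-\epsilon)\#V$.*

**Theorem 4.1** *Fix an even integer $r\ge48$. For positive definite $X$ and given $k$, it is NP-hard to distinguish the following cases:*

*(a) some set with $\#\Lambda_0\le k$ gives $\operatorname{cond}(\mathcal S)\le r$;*

*(b) for all $\rho\in[1,r/48]$, every set with $\#\Lambda_0\le\rho k$ gives $\operatorname{cond}^*(\mathcal S)\ge r^2/(9\rho)$.*

*Moreover, fix any such $\rho$. Unless P = NP, no polynomial-time algorithm finds, whenever $\kappa_k(X)\le r$, a set with $\#\Lambda_0\le\rho k$ and $\operatorname{cond}^*(\mathcal S)<r^2/(9\rho)$.*

**Proof:** Let $(V,\mathcal E)$ be $r$-uniform. By the quoted result, it is NP-hard to decide whether there is a cover of size at most $2\#V/r$ or every cover is larger than $\#V/2$.

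Take $U$ from Lemma 4.1 with one column $u_e$ for each edge. On the index set $V\times\{1,\dots,M\}$ define
$$P_0=\sum_e\tfrac1r\mathbf 1_e\mathbf 1_e^T\otimes u_eu_e^T,\qquad P_2=\sum_e\big(I_e-\tfrac1r\mathbf 1_e\mathbf 1_e^T\big)\otimes u_eu_e^T,\qquad P_1=I-P_0-P_2 .$$
These are orthogonal projections with mutually orthogonal ranges. Set
$$G=r^{-2}P_0+r^{-1}P_1+P_2,\qquad X=G^{-1},\qquad k=\lfloor2\#V/r\rfloor M .$$

*A small cover gives (a).* Let $\Lambda_0$ consist of all indices belonging to the vertices of the cover, and let $V'$ be the set of the other vertices. The spaces $\mathbb R^{V'}\otimes u_e$ are invariant under $G_{J,J}$, and $G_{J,J}=r^{-1}I$ on the orthogonal complement of their sum.

On $\mathbb R^{V'}\otimes u_e$, the matrix acts as $r^{-1}I$ on the vertices outside $e$. On the vertices of $e\cap V'$ it acts as $I-(1-r^{-2})r^{-1}\mathbf 1\mathbf 1^T$. Since $\#(e\cap V')\le r-1$, all eigenvalues lie in $[1/r,1]$. By (1), this is (a).

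*The absence of small covers gives (b).* Let $\#\Lambda_0\le\rho k$. Denote by $T_v$ the part of $\Lambda_0$ at the vertex $v$, and put
$$\alpha_v=\#T_v/M,\qquad \alpha=4\rho/r\le1/12 .$$
The mean of the $\alpha_v$ is at most $\alpha/2$. Hence fewer than $\#V/2$ vertices have $\alpha_v>\alpha$.

Suppose these vertices do not form a cover. Then there is an edge $e$ with $\alpha_v\le\alpha$ for all $v\in e$. For these $v$ put $Q_v=U^TI_{T_v}U$. By (10), $0\preceq Q_v\preceq\frac12I$. The vector
$$y_v=(I-I_{T_v})\,U(I-Q_v)^{-1}\delta_e$$
vanishes on $T_v$ and satisfies $U^Ty_v=\delta_e$. Thus $y_v=u_e+z_v$, with $z_v$ orthogonal to the range of $U$. From $(I-Q_v)^{-1}\preceq I+2Q_v$ we obtain
$$|z_v|^2=\delta_e^T(I-Q_v)^{-1}\delta_e-1\le2\alpha .$$

For signs $s=(s_v)_{v\in e}$, extended by zero to $V$, consider
$$y(s)=\sum_{v\in e}s_v\,\delta_v\otimes y_v=s\otimes u_e+\sum_{v\in e}s_v\,\delta_v\otimes z_v .$$
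This vector is supported in $J$, and the moduli of its entries do not depend on $s$. The last sum lies in the range of $P_1$. If all signs are positive, then $s\otimes u_e$ lies in the range of $P_0$, and
$$y(s)^TGy(s)\le1/r+2\alpha\le9\rho/r .$$
If half of the signs are negative, then $s\otimes u_e$ lies in the range of $P_2$, and $y(s)^TGy(s)\ge r$. Lemma 4.2(a) gives $\operatorname{cond}^*(G_{J,J})\ge r^2/(9\rho)$, which proves (b).

Finally, suppose a set with $\#\Lambda_0\le\rho k$ achieves a smaller value. By the argument above, the $\lfloor\#V/2\rfloor$ vertices with the largest $\alpha_v$ then form a cover. An algorithm that finds such sets would therefore decide the hypergraph problem. q.e.d.

For $\kappa_k(X)\le r$ and $2\le\rho\le r/48$, Corollary 3.1 guarantees at most $3073\,r^2/\rho$, whereas Theorem 4.1 excludes any guarantee below $r^2/(9\rho)$. The two bounds agree up to an absolute constant throughout this range.

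### 4.3 Indefinite Matrices

For an indefinite matrix, deleting indices can move an eigenvalue through zero. We use many such eigenvalues to forbid whole intervals for the fraction of retained indices.

A proper 2-coloring of a hypergraph is a coloring of the vertices with two colors such that no edge is monochromatic. Deciding whether a 3-uniform hypergraph has one is NP-complete [14].

**Lemma 4.3** *Let $(V,\mathcal E)$ be 3-uniform and $p=\#V+\#\mathcal E\ge4$. In polynomial time one can construct a rational, nonsingular, symmetric indefinite matrix $F$ of order $n_0$, with $p\le n_0\le512p^{20}$, and a set $K$ of $k$ indices, with the following properties. Here $J$ denotes the complement of $\Lambda$.*

*(i) $\|F\|\le3$, and $|F\delta_i-\delta_i|\le1/p$ for all $i$.*

*(ii) If a proper 2-coloring exists, then for some $\Lambda\subseteq K$ all singular values of $F_{J,J}$ lie in $[1/13,2]$.*

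*(iii) From any $\Lambda$ with $\#\Lambda\le pk$ and $\sigma_{\min}(F_{J,J})>16/p$, a proper 2-coloring can be computed in polynomial time.*

**Proof:** A *test* is a pair $t=(e,c)$ with $c\in p^{-3}\mathbb Z$, of one of two kinds:

- $e=\{v\}$ is a single vertex and $c\in[\frac54,\frac74)$;
- $e\in\mathcal E$ and $c\in[1,\frac74)\cup[\frac{13}4,4)$.

The number $N$ of tests satisfies $p\le N\le2p^4$. Take $U$ from Lemma 4.1 with one column $u_t$ for each test. Add a set $O$ of $p^4$ new vertices. On the index set $(V\cup O)\times\{1,\dots,M\}$ define
$$a_e=\mathbf 1_e+p^{-2}\mathbf 1_O,\qquad g_t=a_e\otimes u_t,\qquad F=I-\sum_{t=(e,c)}c^{-1}g_tg_t^T .$$
Let $K=V\times\{1,\dots,M\}$. Then $k\le pM$ and $n_0\le2p^4M\le512p^{20}$.

(i) The $g_t$ are mutually orthogonal, and $|g_t|^2=|a_e|^2=\#e+1\le4$. Hence the eigenvalues of $F$ are 1 and the numbers $1-(\#e+1)/c\in[-3,0)$. Every entry of $g_t$ has modulus at most $M^{-1/2}$, so that $|F\delta_i-\delta_i|^2\le4N/M\le p^{-2}$.

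(ii) Let $\Lambda$ consist of all indices belonging to one color class. The vectors $I_Jg_t$ are still mutually orthogonal. Their squared length $s$ lies in $\{1,2\}$ for tests of the first kind, and in $\{2,3\}$ for tests of the second kind. The eigenvalues of $F_{J,J}$ are 1 and the numbers $1-s/c$. In every case $1/13\le|1-s/c|\le2$.

(iii) Let $J_v$ be the part of $J$ at the vertex $v$, and put $q_v=\#J_v/M$. Color $v\in V$ according to whether $q_v>1/2$. We assume that this coloring is not proper and show that $\sigma_{\min}(F_{J,J})\le16/p$.

If some $q_v$ with $v\in V$ lies in $[\frac14,\frac34]$, let $e=\{v\}$. Otherwise let $e$ be a monochromatic edge. In both cases
$$\bar s=1+\sum_{v\in e}q_v$$
lies in the closure of one of the test intervals for $e$. Hence at least $p^2$ tests $t=(e,c)$ satisfy $|c-\bar s|\le1/p$.

For every test with first entry $e$, the first formula in (10) gives
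$$s:=|I_Jg_t|^2=\sum_{v\in e}q_v+p^{-4}\sum_{v\in O}q_v .$$
Since $\#\Lambda\le p^2M$, we have $|s-\bar s|\le p^{-2}$ and $s\ge3/4$.

For $t'=(e',c')\ne t$, the Cauchy–Schwarz inequality and $|a_{e'}|^2\le4$ yield
$$(g_{t'}^TI_Jg_t)^2\le4\sum_{v\in V\cup O}a_{e,v}^2\,(u_{t'}^TI_{J_v}u_t)^2 .$$
Sum over all tests $t$ with first entry $e$ and over all $t'\ne t$. By the last formula in (10), the total is at most $4\cdot4\cdot2=32$. Therefore one of the tests with $|c-\bar s|\le1/p$ satisfies
$$\sum_{t'\ne t}(g_{t'}^TI_Jg_t)^2\le32/p^2 .$$

For this test put $y=I_Jg_t$. Then
$$I_JFy=(1-s/c)\,y-I_J\sum_{t'\ne t}\frac{g_{t'}^Ty}{c'}\,g_{t'} .$$
Here $|1-s/c|\le2/p$. By orthogonality of the $g_{t'}$, the sum has norm at most $2\sqrt{32}/p$. Since $|y|^2\ge3/4$, it follows that $|I_JFy|\le16|y|/p$. q.e.d.

**Theorem 4.2** *For a nonsingular symmetric indefinite matrix $X$ of order $n$ and given $k$, it is NP-hard to distinguish the following cases:*

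*(a) some set with $\#\Lambda_0\le k$ gives $\operatorname{cond}(\mathcal S)\le26$;*

*(b) every set with $\#\Lambda_0\le n^{1/21}k$ gives $\operatorname{cond}^*(\mathcal S)\ge n^{1/21}>26$.*

**Proof:** Take $X=F^{-1}$ from Lemma 4.3. By adding isolated vertices we may assume $p$ so large that $26<n^{1/21}\le p/22$. If a proper 2-coloring exists, property (ii) gives (a).

Otherwise, property (iii) gives $\sigma_{\min}(F_{J,J})\le16/p$ whenever $\#\Lambda_0\le pk$. By (i), the diagonal entries of $F$ are at least $3/4$. Lemma 4.2(b) yields $\operatorname{cond}^*(F_{J,J})\ge3p/64\ge p/22$. q.e.d.

### 4.4 The Need for Extra Indices

For $m=k$ the bound (9) depends on $k$. The same construction shows that some dependence on the size of the problem is unavoidable, even for positive definite matrices.

**Theorem 4.3** *For a positive definite matrix $X$ of order $n$ and given $k$, it is NP-hard to distinguish $\kappa_k(X)\le20000$ from $\kappa_k(X)\ge n^{1/21}>20000$.*

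**Proof:** Take $F$, $K$, and $k$ from Lemma 4.3. Form the matrix $L$ whose $n=n_0+k$ columns are the columns of $F$ and the vectors $\delta_i$, $i\in K$. Put
$$G=L^TL+p^{-2}I,\qquad X=G^{-1}.$$

Suppose a proper 2-coloring exists, and take $\Lambda$ and $J$ from (ii). Keep the columns $F\delta_i$, $i\in J$, and $\delta_i$, $i\in\Lambda$. This deletes exactly $k$ columns and leaves
$$L'=\begin{pmatrix}F_{J,J}&0\\F_{\Lambda,J}&I\end{pmatrix}.$$
By (i) and (ii), $\|L'\|^2\le10$ and $\|L'^{-1}\|^2\le10\cdot13^2+1$. Hence $\kappa_k(X)\le16910$.

Now suppose no proper 2-coloring exists, and delete any set of at most $k$ columns. Let $J$ index the retained columns of $F$, and let $T$ index the retained coordinate vectors. Then $\#J+\#T\ge n_0$, and $J$ omits at most $k$ indices. There are two cases.

- If some $i$ lies in $J\cap T$, then by (i) two retained columns differ by a vector of norm at most $1/p$.
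- Otherwise $T$ is the complement of $J$. By (iii) there is a unit vector $y$ with $|F_{J,J}y|\le16/p$. The retained coordinate vectors can be combined to cancel $F_{T,J}y$.

In both cases there is a vector $x$, supported on the retained columns, with $|x|\ge1$ and $|Lx|\le16/p$. The corresponding principal submatrix of $G$ therefore has an eigenvalue of at most $257/p^2$. By (i), its diagonal entries are at least $1/2$. Lemma 4.2(b) gives $\kappa_k(X)\ge p^2/514$. Since $p\le n\le1024p^{20}$, we have $p^2/514\ge n^{1/21}>20000$ for large $p$. q.e.d.

In Theorems 4.2 and 4.3, any set of the permitted size that achieves a condition number below $n^{1/21}$ yields a proper 2-coloring through Lemma 4.3(iii). Thus finding such a set is NP-hard as well.

## 5 Conclusions

For positive definite matrices, the coarse set and the diagonal scaling of the Schur complement method can be chosen together in polynomial time. With any fixed proportion of extra indices, the resulting condition number is bounded in terms of the optimal one alone. No knowledge of the eigenvectors or of the origin of the ill-conditioning is required, and the same choice serves every Galerkin subproblem that contains the coarse set.

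Unless P = NP, the trade-off $\kappa+\kappa^2/\rho$ is optimal up to a constant in the range of Theorem 4.1 with $\rho\ge2$. Under the same hypothesis, dimension-independent guarantees are lost if either positive definiteness or the extra indices are given up.

Several questions remain. We have not determined the optimal dependence on $\eta$ as the number $(1+\eta)k$ of indices approaches $k$. The constants are not optimized, and we report no numerical experiments. The setup costs more than one direct solution, so the method as stated is suited only to offline use for many right-hand sides. Finally, the hard matrices of section 4 are not derived from estimation models, and the structure of (4) may permit better rules.

## References

[1] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7:567–583, 1986.

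[2] J. Batson, D.A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.

[3] L. Blank. Preconditioning via a Schur complement method: an application in state estimation. *SIAM J. Sci. Comput.*, 25(3):942–960, 2003.

[4] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57:137–224, 1987.

[5] A. Brandt. General highly accurate algebraic coarsening. *Electron. Trans. Numer. Anal.*, 10:1–20, 2000.

[6] A. Çivril and M. Magdon-Ismail. On selecting a maximum volume sub-matrix of a matrix and related problems. *Theoret. Comput. Sci.*, 410:4801–4811, 2009.

[7] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34:1129–1146, 2005.

[8] R.D. Falgout and P.S. Vassilevski. On generalizing the algebraic multigrid framework. *SIAM J. Numer. Anal.*, 42:1669–1693, 2004.

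[9] G.E. Forsythe and E.G. Straus. On best conditioned matrices. *Proc. Amer. Math. Soc.*, 6:340–345, 1955.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.

[11] I.C.F. Ipsen and A.K. Saibaba. Many (most?) column subset selection criteria are NP hard for a few columns. arXiv:2511.02740, 2025.

[12] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

[13] A. Kolla, Y. Makarychev, A. Saberi, and S.-H. Teng. Subgraph sparsification and nearly optimal ultrasparsifiers. In *Proc. 42nd ACM Symposium on Theory of Computing*, 2010. arXiv:0912.1623.

[14] L. Lovász. Coverings and colorings of hypergraphs. In *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pages 3–12, 1973.

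[15] S. MacLachlan and Y. Saad. A greedy strategy for coarse-grid selection. *SIAM J. Sci. Comput.*, 29:1825–1853, 2007.

[16] D.A. Spielman and N. Srivastava. An elementary proof of the restricted invertibility theorem. *Israel J. Math.*, 190:83–91, 2012.
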